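# Tangent Aggregation: Minimax Regret for Nonlinear Control with Differentiable Simulators and Realizable Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees in reinforcement learning usually require more than a policy class that contains the optimal policy. They also assume closure under policy improvement, coverage of the optimal trajectories, or a low-rank structure. We show that control-affine stochastic control with a differentiable simulator needs none of these conditions, and we determine its minimax regret. For a realizable class $\Pi$, the optimal total regret over sufficiently many episodes is $\Theta(\Gamma^2\gamma^2T\log|\Pi|)$. Here $T$ is the horizon, $\gamma$ bounds the cost gradients, and $\Gamma$ is the input sensitivity of the optimal feedback loop. The dynamics may be nonlinear and the costs nonconvex. Our algorithm, *Tangent Aggregation*, uses neither resets nor exploration. We also give a computationally efficient algorithm with logarithmic regret when the value function is linear in known features and the optimal loop is nonexpansive in an unknown quadratic norm.

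## 1 Introduction

A differentiable simulator returns the derivatives of the dynamics and costs along with each trajectory. Such simulators are used to train policies in robotics (Suh et al., 2022) and inventory management (Madeka et al., 2022). The training problem is nonconvex. Its theory has mostly addressed the bias and variance of gradient estimators (Suh et al., 2022; Onoda et al., 2026) or local optimality (Lin et al., 2023).

In supervised learning, a finite class $\Pi$ that contains the best predictor can be learned under squared loss with total regret $O(\log|\Pi|)$. The corresponding assumption in reinforcement learning (RL) is *policy realizability*,

$$
\pi^*\in\Pi, \tag{1}
$$

where $\pi^*$ is the optimal policy. In general it allows exponential sample complexity (Krishnamurthy et al., 2016; Du et al., 2020), even with strong forms of reset access (Krishnamurthy et al., 2025). Positive results therefore add closure and coverage conditions (Agarwal et al., 2021; Bhandari and Russo, 2024), or bound a complexity measure that governs exploration (Kakade et al., 2020; Jin et al., 2021).

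These additions are restrictive in nonlinear control. A neural policy class has no reason to be closed under improvement, and two controllers of a noiseless system can visit disjoint sets of states. To our knowledge, it has been open whether derivative feedback allows the supervised rate under (1), with no further structure on $\Pi$ and no exponential dependence on the horizon. We settle this question for control-affine systems with quadratic control cost.

1. We prove an exact identity. The cost gradient of any controller, tested against a linearized rollout of $\pi^*$, has expectation equal to twice that controller's suboptimality.
2. We turn the identity into an algorithm with total regret at most $16\Gamma^2\gamma^2T\log|\Pi|$. It tolerates misspecification, extends to parametric classes, and can output an ordinary feedback policy.
3. We prove a lower bound that matches this rate up to a universal constant.
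4. For linear value functions and nonexpansive optimal loops, we give an efficient algorithm whose regret is polynomial in the problem parameters and logarithmic in the number of episodes. It allows unstable open-loop dynamics.

Section 2 describes the model and Section 3 defines the sensitivity $\Gamma$. Section 4 contains the minimax result, and Section 5 the efficient algorithm. Proofs are in the appendices.

## 2 Preliminaries on control with differentiable simulators

We write $|\cdot|$ for Euclidean and operator norms. For processes on $[0,T]$, we write

$$
\langle y,z\rangle=\int_0^T y_t^\top z_t\,dt,\qquad \|y\|^2=\langle y,y\rangle,\qquad \|y\|_{\mathbb E}^2=\mathbb E\|y\|^2 .
$$

The symbol $\nabla$ denotes a gradient or Jacobian in the state variable.

### 2.1 The control problem

A *control* is a bounded, progressively measurable process $u_t\in\mathbb R^m$. The state $X_t\in\mathbb R^n$ and the expected cost are

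$$
\begin{aligned}
dX_t&=\big(b(X_t,t)+B(X_t,t)u_t\big)\,dt+\sigma(t)\,dW_t,\\
J(u)&=\mathbb E\Big[\int_0^T\big(\tfrac12|u_t|^2+f(X_t,t)\big)\,dt+g(X_T)\Big],
\end{aligned} \tag{2}
$$

where $W$ is a Brownian motion and $X_0$ is integrable. The noise may be degenerate or zero. We assume that the Hamilton–Jacobi–Bellman equation

$$
\partial_tV+b^\top\nabla V+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2V)-\tfrac12|B^\top\nabla V|^2+f=0,\qquad V(\cdot,T)=g, \tag{3}
$$

has a classical solution, and we set $\pi^*=-B^\top\nabla V$.

The functions $b,B,f,g,V$ and all policies $\pi(x,t)$ are smooth in $x$, with bounded derivatives of each positive order. The functions $B$, $\sigma$, $\pi$, $b(0,\cdot)$ and $f(0,\cdot)$ are bounded. Dependence on time is piecewise smooth, with $V$ continuous. These conditions are qualitative, and their constants do not enter Theorem 1.

Completing the square in (3) gives, for every fixed $u\in\mathbb R^m$,

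$$
\partial_tV+(b+Bu)^\top\nabla V+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2V)+f+\tfrac12|u|^2=\tfrac12|u-\pi^*|^2. \tag{4}
$$

By Itô's formula, every control therefore satisfies

$$
J(u)-J^*=\tfrac12\|\Delta\|_{\mathbb E}^2,\qquad \Delta_t:=u_t-\pi^*(X_t,t), \tag{5}
$$

where $J^*=\mathbb EV(X_0,0)$. In particular, $\pi^*$ is optimal.

### 2.2 The learning protocol

The learner plays $K$ episodes, each with a fresh initial state and fresh noise. As an episode unfolds, it observes

$$
X_t,\qquad B_t:=B(X_t,t),\qquad A_t:=\nabla_x\big(b(x,t)+B(x,t)u_t\big)\big|_{x=X_t}.
$$

By the end of the episode it has also observed the costs and their gradients along the trajectory. It cannot reset the state, replay the noise, or query the model elsewhere. If $u^k$ is its control in episode $k$, its regret is

$$
\mathrm{Reg}_K=\sum_{k=1}^K\big(\mathbb EJ(u^k)-J^*\big).
$$

From these observations the learner can solve

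$$
\dot a_t=-A_t^\top a_t-\nabla f(X_t,t),\qquad a_T=\nabla g(X_T),\qquad h_t:=u_t+B_t^\top a_t. \tag{6}
$$

This is the pathwise costate equation of Pontryagin et al. (1962). Since it contains no derivative of the policy, Domingo-Enrich et al. (2024) call $a$ the *lean adjoint*. The process $h$ is the gradient of the realized cost with respect to the control path, with the noise held fixed.

**Assumption 1 (Bounded gradients).** For every control with $|u_t|\le\gamma$, almost surely $|B_t^\top a_t|\le\gamma$ for all $t$.

## 3 The sensitivity of the optimal feedback loop

Any control can be written as $u_t=\pi^*(X_t,t)+\Delta_t$, that is, as optimal feedback plus an input disturbance. Suppose that this disturbance changes infinitesimally in the direction $w$. The resulting changes $\tau$ in the state and $v$ in the applied control solve

$$
\dot\tau_t=A_t\tau_t+B_tv_t,\qquad v_t=w_t+\nabla\pi^*(X_t,t)\,\tau_t,\qquad \tau_0=0. \tag{7}
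$$

In feedback control, the map $w\mapsto v$ is known as the input sensitivity. We measure it by a mean-square version of the incremental gain of Zames (1966).

**Definition 1 (Sensitivity).** The problem has sensitivity at most $\Gamma\ge1$ if

$$
\|v\|_{\mathbb E}\le\Gamma\|w\|_{\mathbb E}
$$

along every control with $|u_t|\le\gamma$, for every bounded progressively measurable $w$. We write $\Gamma_x$ for a constant such that $\|\tau\|_{\mathbb E}\le\Gamma_x\|w\|_{\mathbb E}$ in the same circumstances.

Both constants are finite by Grönwall's inequality. They depend only on the control problem, so the other policies in $\Pi$ may be destabilizing.

**Stable loops.** Suppose that the transition matrices of $A_t+B_t\nabla\pi^*$ from time $s$ to time $t$ have norm at most $c\,e^{-\mu(t-s)}$, with $\mu\ge0$. This covers contracting loops (Lohmiller and Slotine, 1998) and nonexpansive ones. Young's convolution inequality shows that we may take

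$$
\Gamma=1+c\,\sup|B|\,\sup|\nabla\pi^*|\,\min\{T,1/\mu\}.
$$

**Nonconvex costs.** Take $B=I$ and any drift with $\nabla b+\nabla b^\top\preceq-2I$. Choose any smooth, compactly supported $V(x)$ with $\nabla^2V\succeq-I/2$, and define $f$ and $g$ by (3). Then $\Gamma=1+2\sup|\nabla^2V|$ and $\gamma=\sup|\nabla f|+\sup|\nabla g|$ are valid for every horizon.

## 4 Reinforcement learning as aggregation of tangent rollouts

### 4.1 The gradient bias problem

By (5), the learner would like to regress its control onto $\pi^*(X_t,t)$. The available target is $-B_t^\top a_t$, and it is biased by the learner's own later mistakes. The next proposition gives the exact form of this bias.

**Proposition 1 (Tangent identity).** Let $u$ be any control, let $v$ be bounded and progressively measurable, and let $\dot\tau_t=A_t\tau_t+B_tv_t$ with $\tau_0=0$. Then

$$
\mathbb E\langle h,v\rangle=\mathbb E\big\langle\Delta,\;v-\nabla\pi^*(X,\cdot)\,\tau\big\rangle. \tag{8}
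$$

The proof is in Appendix A.1. The obvious way to score a candidate $\pi$ is to test $h$ against $v=u-\pi(X,\cdot)$. For $\pi=\pi^*$, equation (8) then gives $\|\Delta\|_{\mathbb E}^2$ plus a cross term of unknown sign. Such a score need not favor the optimal policy.

### 4.2 Tangent rollouts

We remove the cross term by changing the test direction. Each candidate runs its own linearization along the learner's trajectory:

$$
\begin{aligned}
\tilde u_t^\pi&=\pi(X_t,t)-\nabla\pi(X_t,t)\,\tau_t^\pi,\\
v_t^\pi&=u_t-\tilde u_t^\pi,\\
\dot\tau_t^\pi&=A_t\tau_t^\pi+B_tv_t^\pi,\qquad \tau_0^\pi=0.
\end{aligned} \tag{9}
$$

We call (9) the *tangent rollout* of $\pi$. To first order, $X_t-\tau_t^\pi$ is the state that $\pi$ would have reached under the same noise, and $\tilde u_t^\pi$ is the action it would take there. All these quantities can be computed causally from the observations.

The first-order approximation may be poor, and we never rely on its accuracy. What matters is that $v^{\pi^*}-\nabla\pi^*\tau^{\pi^*}=\Delta$ holds exactly. For $|u_t|\le\gamma$, Proposition 1 and Definition 1 then give

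$$
\mathbb E\langle h,v^{\pi^*}\rangle=2\big(J(u)-J^*\big),\qquad
\|v^{\pi^*}\|_{\mathbb E}^2\le2\Gamma^2\big(J(u)-J^*\big). \tag{10}
$$

Thus every suboptimal episode produces evidence in favor of $\pi^*$ in expectation, even if it never approaches a state that $\pi^*$ would visit.

### 4.3 Tangent Aggregation

The learner plays a weighted average of the actions $\tilde u^\pi_t$, clipped to norm $\gamma$. This makes the average score nonpositive, while (10) makes the weight of $\pi^*$ grow. A candidate whose rollout becomes too large is ignored for the rest of the episode. The update is the Prod rule with excess losses (Cesa-Bianchi et al., 2007; Gaillard et al., 2014), applied to sleeping experts (Freund et al., 1997).

> **Algorithm 1: Tangent Aggregation**
>
> Set $G=\gamma\sqrt T$, $R_0=4\Gamma^2G$, $\eta=1/(4GR_0)$, and $q(\pi)=1/|\Pi|$. In each episode:
>
> 1. Integrate (9) for every $\pi\in\Pi$. Call $\pi$ *awake* until the first time $T_\pi$ at which $\int_0^t|v_s^\pi|^2ds$ reaches $R_0^2$. Set $T_\pi=T$ if this never happens.
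> 2. At time $t$, let $\bar u_t$ be the $q$-weighted average of $\tilde u_t^\pi$ over the awake policies, or zero if none is awake. Play the projection $u_t$ of $\bar u_t$ onto the ball of radius $\gamma$.
> 3. After the episode, compute $h$ from (6) and update
> $$
> q(\pi)\leftarrow q(\pi)\big(1+\eta\,r(\pi)\big),\qquad r(\pi)=\int_0^{T_\pi}h_t^\top v_t^\pi\,dt .
> $$

**Theorem 1 (Regret of Tangent Aggregation).** Suppose that Assumption 1 holds, that the sensitivity is at most $\Gamma$, and that $\Pi$ is finite.

(a) If $\pi^*\in\Pi$, then for every $K$,

$$
\mathrm{Reg}_K\le16\,\Gamma^2\gamma^2T\log|\Pi|.
$$

(b) If some $\pi\in\Pi$ satisfies $\sup|\pi-\pi^*|\le\varepsilon$ and $\sup|\nabla\pi-\nabla\pi^*|\le1/(3\Gamma_x)$, then

$$
\mathrm{Reg}_K\le32\,\Gamma^2\gamma^2T\log|\Pi|+5KT\varepsilon^2 .
$$

The proof is in Appendix A.2. The bound in (a) has no explicit dependence on the dimensions, the noise level or the number of episodes. In (b), the approximation error is not amplified by $\Gamma$, and the required accuracy of the Jacobian does not shrink with $\varepsilon$.

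**Corollary 1 (Parametric classes).** Keep the assumptions of Theorem 1 on the control problem. Let $\pi^*$ belong to a family $\{\pi_\theta\}$ indexed by the unit ball of $\mathbb R^d$, where $\pi_\theta$ and $\nabla\pi_\theta$ are $\ell$-Lipschitz in $\theta$, uniformly in $(x,t)$. Algorithm 1, run on a finite net, achieves

$$
\mathrm{Reg}_K\le32\,\Gamma^2\gamma^2Td\,\log\!\big(1+6\ell\Gamma_x+2\ell\sqrt K/\gamma\big)+5\gamma^2T .
$$

The controller of Algorithm 1 has memory and uses the simulator's Jacobians. A variant outputs a policy that needs neither.

**Corollary 2 (Feedback policies).** In the setting of Theorem 1(a), suppose that every $\pi\in\Pi$ satisfies $|\pi|\le\gamma$, $|\nabla(b+B\pi)|\le L$ and $\sup|B|\sup|\nabla\pi|\le L$, for some $L>0$. From $K$ episodes one can compute a random feedback policy $\hat\pi\in\operatorname{conv}(\Pi)$ with

$$
\mathbb EJ(\hat\pi)-J^*=O\!\left(\frac{\lceil LT\rceil\,\Gamma^2\gamma^2T\log|\Pi|}{K}\right).
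$$

Both corollaries are proved in Appendix A.3.

### 4.4 A matching lower bound

**Theorem 2 (Lower bound).** Let $\Gamma\ge2$, let $M\ge1$ be an integer, and let $K\ge\Gamma^6M$. There are a class $\Pi$ of $2^M$ policies and a family of problems with $n=2$, $m=1$ and $T=2$ such that:

- each problem has $\pi^*\in\Pi$, satisfies Assumption 1 with $\gamma=2$, and has sensitivity at most $\Gamma$;
- every learner has $\mathrm{Reg}_K\ge\Gamma^2M/40$ on some problem in the family.

The proof is in Appendix B. Rescaling time and the unit of cost gives any other values of $T$ and $\gamma$. It preserves $\Gamma$ and multiplies the regret and $\gamma^2T$ by the same factor. Hence, for $\Gamma\ge2$, $N\ge2$ and $K\ge\Gamma^6\log_2N$, the minimax regret over realizable classes of size at most $N$ is

$$
\Theta\big(\Gamma^2\gamma^2T\log N\big).
$$

## 5 An efficient algorithm for linear value functions

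Algorithm 1 enumerates $\Pi$. Moreover, $\gamma$ can be exponential in $T$ when the uncontrolled system is unstable. We now remove both drawbacks for linear value functions. In this section $B=B(t)$ does not depend on the state, and Assumption 1 is not used.

### 5.1 Linear realizability and nonexpansive loops

For general Markov decision processes, a linear optimal value function does not give tractability. Planning can require exponentially many queries (Weisz et al., 2022), and even two-action problems have no polynomial-time algorithm unless NP = RP (Kane et al., 2022). The latter work asks which further conditions allow efficient computation. We show that the following one does in the model (2).

**Assumption 2.** Let $C(x,t)=\nabla(b+B\pi^*)(x,t)$ be the Jacobian of the optimal loop.

(a) There are known features $\psi(x,t)\in\mathbb R^d$, Lipschitz in $x$ and bounded in norm by $R$, such that $\nabla V=\Theta\psi$ for an unknown matrix with $\|\Theta\|_F\le1$.

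(b) There is an unknown symmetric matrix $S_*$, with $I\preceq S_*\preceq\kappa I$, such that $CS_*+S_*C^\top\preceq0$ everywhere.

If $V$ is linear in features with bounded first and second derivatives, then (a) holds with $\psi$ listing their partial derivatives, suitably scaled. Condition (b) says that two optimal trajectories driven by the same noise do not separate in the norm defined by $S_*^{-1}$.

Let $\beta$ bound $|B|$, and let $L\ge1/T$ bound $|\nabla b|$, $|C|$ and $|\nabla f|/R$.

### 5.2 Learning the value gradient and the metric together

We predict the value gradient by $\hat p_t$ and pull the adjoint toward this prediction:

$$
\dot a_t^\lambda=-A_t^\top\hat p_t-\nabla f(X_t,t)-\lambda(\hat p_t-a_t^\lambda),\qquad a_T^\lambda=\nabla g(X_T). \tag{11}
$$

This is a continuous-time analogue of the bootstrapped targets of value-gradient learning (Fairbank and Alonso, 2012a). It stays bounded even when the dynamics are unstable.

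For large $\lambda$, the residual $\hat p-a^\lambda$ correlates positively with $S_*(\hat p-\nabla V)$. This test direction is linear in the pair $(S_*,S_*\Theta)$, so we learn that pair. The same change of variables is standard for linear matrix inequalities (Boyd et al., 1994). The update is the Online Newton Step of Hazan et al. (2007).

> **Algorithm 2: Value-gradient learning with an unknown metric**
>
> Let $\mathcal K=\{(S,Y):I\preceq S\preceq\kappa I,\ \|Y\|_F\le\kappa\}$, and start at $z=(S,Y)=(I,0)$. Set
> $$
> \lambda=\kappa L^2T,\quad \rho=\frac1{4\lambda T},\quad \alpha=\frac{\rho}{52\kappa^3R^2T},\quad D=\kappa\sqrt{5n},\quad P=\frac{I}{\alpha D^2}.
> $$
> In each episode:
>
> 1. Play $u_t=-B_t^\top\hat p_t$, where $\hat p_t=S^{-1}Y\psi(X_t,t)$.
> 2. Solve (11), and let $\zeta$ be the gradient of the linear function
> $$
> \mathcal L(S',Y')=\int_0^Te^{2t/T}(\hat p_t-a_t^\lambda)^\top\big(Y'\psi(X_t,t)-S'\hat p_t\big)\,dt .
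> $$
> 3. Set $P\leftarrow P+\alpha\zeta\zeta^\top$. Replace $z$ by the projection of $z-P^{-1}\zeta$ onto $\mathcal K$ in the norm defined by $P$.

Each update needs one linear ODE solve, one integral along the trajectory, and one convex projection in dimension at most $n(n+d)$.

**Theorem 3 (Efficient logarithmic regret).** Under Assumption 2, Algorithm 2 satisfies

$$
\mathrm{Reg}_K\le416\,\beta^2R^2\kappa^5L^4T^5\,\big(1+n(n+d)\log(1+nK)\big).
$$

The proof is in Appendix C.

## 6 Related work

**Global convergence of policy optimization.** Fazel et al. (2018) treat the linear–quadratic regulator. Agarwal et al. (2021) and Bhandari and Russo (2024) treat general problems under approximation or closure conditions, together with coverage. For finite-horizon product classes, Bhandari and Russo also rule out spurious stationary points under realizability, given an exploratory initial distribution and benign one-step problems. Chen et al. (2024) obtain rates under further structural conditions. In continuous time, Reisinger et al. (2023) prove linear convergence over unparameterized feedback controls, under conditions such as a short horizon or strong regularization. Theorem 1 allows any realizable class and any horizon, with no coverage condition.

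**Adjoint and value-gradient methods.** Domingo-Enrich et al. (2024) regress a control onto the lean adjoint and show that the optimal control is the only critical point in function space. Equation (10) is a quantitative counterpart that applies to history-dependent controllers. Learning value gradients goes back to dual heuristic programming (Werbos, 1992), which can diverge with function approximation (Fairbank and Alonso, 2012b). Yang and Boyd (2023) develop a practical version for convex control. We know of no earlier regret bound for such a method that uses only realizability and stability of the optimal loop.

**Exploration in continuous control.** Kakade et al. (2020) and Treven et al. (2023) use a realizable model class and optimistic planning, with regret governed by the complexity of that class. Dong et al. (2021) avoid optimism and obtain local optimality. Liang et al. (2026) avoid exploration in problems with exogenous noise, under Bellman closure conditions on anchor states. Ng and Jordan (2000) need few noise seeds, but evaluate each candidate by replaying those seeds. We use one trajectory per episode and no model class.

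**Counterfactual rollouts and stability.** Online control of known linear systems compares policies through the states they would have reached (Agarwal et al., 2019). Lin et al. (2023) propagate sensitivities through nonlinear systems under a contraction condition on the policy class, and obtain local regret in the nonconvex case. Incremental stability of an expert also controls compounding error in imitation learning (Pfrommer et al., 2022). Here stability of the optimal policy plays a similar role, although that policy is never observed.

## 7 Conclusion

For control-affine problems with derivative feedback, a realizable policy class can be learned at the supervised rate multiplied by the squared sensitivity of the optimal loop. This factor is necessary. For linear value functions and nonexpansive optimal loops, logarithmic regret is also achievable efficiently.

The results assume smooth value functions, quadratic control costs and continuous-time interaction. The minimax algorithm takes time linear in $|\Pi|$, and we do not know whether its rate can be attained efficiently under the sensitivity bound alone. We do not claim that the exponents in Theorem 3 are optimal.

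## Appendix A. Proofs of Section 4: upper bounds

### A.1 Proof of Proposition 1: the tangent identity

**Lemma 1 (The value gradient along an arbitrary control).** The process $p_t=\nabla V(X_t,t)$ satisfies $p_T=\nabla g(X_T)$ and

$$
dp_t=-\big(A_t^\top p_t+\nabla f(X_t,t)+\nabla\pi^*(X_t,t)^\top\Delta_t\big)\,dt+d\mathcal M_t, \tag{12}
$$

where $d\mathcal M_t=\nabla^2V(X_t,t)\,\sigma(t)\,dW_t$.

*Proof.* Differentiate (4) in $x$ with $u$ fixed. Writing $p=\nabla V$, we obtain

$$
\partial_tp+(\nabla p)(b+Bu)+\tfrac12\sum_{i,j}(\sigma\sigma^\top)_{ij}\partial_{ij}p
=-\big(\nabla(b+Bu)\big)^\top p-\nabla f-(\nabla\pi^*)^\top(u-\pi^*).
$$

At $(x,u)=(X_t,u_t)$, the left side is the Itô drift of $p(X_t,t)$. ∎

To prove the proposition, subtract (12) from (6):

$$
d(a_t-p_t)=\big(-A_t^\top(a_t-p_t)+(\nabla\pi^*)^\top\Delta_t\big)\,dt-d\mathcal M_t .
$$

The processes $a$ and $\tau$ are absolutely continuous, so the product rule holds path by path even though $a$ is not adapted. The terms containing $A_t$ cancel, leaving

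$$
d\big[\tau_t^\top(a_t-p_t)\big]=\big(v_t^\top B_t^\top(a_t-p_t)+\Delta_t^\top\nabla\pi^*\,\tau_t\big)\,dt-\tau_t^\top d\mathcal M_t .
$$

The left side integrates to zero, because $\tau_0=0$ and $a_T=p_T$. The process $\tau$ is adapted and bounded by Grönwall's inequality, so the stochastic integral has mean zero. Finally,

$$
B_t^\top(a_t-p_t)=B_t^\top a_t+\pi^*(X_t,t)=h_t-\Delta_t .
$$

Taking expectations gives $0=\mathbb E\langle h-\Delta,v\rangle+\mathbb E\langle\Delta,\nabla\pi^*\tau\rangle$, which is (8). ∎

### A.2 Proof of Theorem 1: regret of Tangent Aggregation

Algorithm 1 is well defined. The awake set changes at most $|\Pi|$ times per episode. Between changes, $(X,(\tau^\pi)_\pi)$ solves an equation with additive noise and locally Lipschitz coefficients. Since $|u_t|\le\gamma$, there is no explosion, and each $\tau^\pi$ and $v^\pi$ is bounded by a deterministic constant. For the analysis, we continue (9) after $T_\pi$.

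**Lemma 2 (Pathwise bound).** For every $\pi\in\Pi$, almost surely,

$$
\sum_{k=1}^K\Big(\langle h^k,v^{\pi,k}\rangle-\frac{\|v^{\pi,k}\|^2}{2\Gamma^2}\Big)\le16\,\Gamma^2G^2\log|\Pi|. \tag{13}
$$

*Proof.* Fix an episode. Assumption 1 gives $\|h\|\le2G$. Hence $|r(\pi)|\le2GR_0$ and $|\eta r(\pi)|\le1/2$, so the weights stay positive.

Let $Z_t$ be the total weight of the awake policies. Then

$$
\sum_\pi q(\pi)r(\pi)=\int_0^TZ_t\,h_t^\top(u_t-\bar u_t)\,dt .
$$

If $|\bar u_t|\le\gamma$, the integrand is zero. Otherwise $|u_t|=\gamma$ and $u_t-\bar u_t$ is a negative multiple of $u_t$. In that case the integrand is nonpositive, since

$$
h_t^\top u_t=\gamma^2+(B_t^\top a_t)^\top u_t\ge0 .
$$

Thus the total weight never increases, and each weight stays at most one. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain

$$
\sum_{k=1}^K\big(r_k(\pi)-\eta\,r_k(\pi)^2\big)\le\frac{\log|\Pi|}{\eta}=16\,\Gamma^2G^2\log|\Pi|. \tag{14}
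$$

It remains to compare the summands of (13) and (14). Write $v=v^\pi$. The squared norm of $v$ on $[T_\pi,T]$ is $(\|v\|^2-R_0^2)_+$. Since $\sqrt{(s-R_0^2)_+}\le s/(2R_0)$ for $s\ge0$, Cauchy–Schwarz gives

$$
r(\pi)\ge\langle h,v\rangle-\frac{G}{R_0}\|v\|^2 .
$$

Also $\eta\,r(\pi)^2\le4\eta G^2\|v\|^2=(G/R_0)\|v\|^2$. As $2G/R_0=1/(2\Gamma^2)$, the claim follows. ∎

Now fix $\pi\in\Pi$ and an episode, and condition on the earlier episodes. Define

$$
w:=v^\pi-\nabla\pi^*\tau^\pi=\Delta+(\pi^*-\pi)+(\nabla\pi-\nabla\pi^*)\,\tau^\pi, \tag{15}
$$

with all policies evaluated along $X$. The pair $(\tau^\pi,v^\pi)$ solves (7) with this input $w$. By Proposition 1 and Definition 1,

$$
\mathbb E\Big[\langle h,v^\pi\rangle-\frac{\|v^\pi\|^2}{2\Gamma^2}\Big]
\ge\mathbb E\langle\Delta,w\rangle-\tfrac12\|w\|_{\mathbb E}^2
=\tfrac12\|\Delta\|_{\mathbb E}^2-\tfrac12\|w-\Delta\|_{\mathbb E}^2. \tag{16}
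$$

For (a), take $\pi=\pi^*$. Then $w=\Delta$, and by (5) the right side of (16) is the regret of the episode. Summing over episodes and applying Lemma 2 proves (a).

For (b), equation (15) and the definition of $\Gamma_x$ give

$$
\|w-\Delta\|_{\mathbb E}\le\varepsilon\sqrt T+\tfrac13\|w\|_{\mathbb E}
\le\varepsilon\sqrt T+\tfrac13\|\Delta\|_{\mathbb E}+\tfrac13\|w-\Delta\|_{\mathbb E}.
$$

Hence $\|w-\Delta\|_{\mathbb E}\le\frac32\varepsilon\sqrt T+\frac12\|\Delta\|_{\mathbb E}$, and so $\|w-\Delta\|_{\mathbb E}^2\le\frac92T\varepsilon^2+\frac12\|\Delta\|_{\mathbb E}^2$. The right side of (16) is then at least

$$
\tfrac12\big(J(u)-J^*\big)-\tfrac94T\varepsilon^2 .
$$

Summing and applying Lemma 2 proves (b). ∎

### A.3 Proofs of Corollaries 1 and 2

**Corollary 1.** Take a net of the unit ball with radius $r=\min\{1/(3\ell\Gamma_x),\,\gamma/(\ell\sqrt K)\}$ and size at most $(1+2/r)^d$. Apply Theorem 1(b) with $\varepsilon=\gamma/\sqrt K$. ∎

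**Corollary 2.** We use a random switching time, as in Ross and Bagnell (2014). Split $[0,T]$ into $H=\lceil LT\rceil$ equal intervals. Maintain a second probability vector $\nu$ on $\Pi$, initially uniform, and let $\hat\pi_k=\sum_\pi\nu(\pi)\pi$ be its mean before episode $k$.

In episode $k$, draw one interval $I$ uniformly, and let $t_0$ be its left endpoint. Follow $\hat\pi_k$ until $t_0$, and then run Algorithm 1, with $\tau^\pi=v^\pi=0$ before $t_0$. Write $\|\cdot\|_I$ for the $L^2$ norm on $I$. After the episode, multiply $\nu(\pi)$ by $\exp(-\|u-\pi(X)\|_I^2/(8G^2))$ and normalize.

Lemma 2 holds with the same proof. For $\pi=\pi^*$, the input in (7) is now $w=\Delta\mathbf 1_{[t_0,T]}$. The first inequality in (16) therefore yields

$$
\sum_k\mathbb E\|\Delta^k\|_I^2\le32\,\Gamma^2G^2\log|\Pi|. \tag{17}
$$

The function $y\mapsto\exp(-\|y\|_I^2/(8G^2))$ is concave on $\{\|y\|_I\le2G\}$. By Jensen's inequality, each normalizing constant of $\nu$ is at most $\exp(-\|u^k-\hat\pi_k(X^k)\|_I^2/(8G^2))$. Their product is at least the final unnormalized weight of $\pi^*$. Taking logarithms gives

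$$
\sum_k\|u^k-\hat\pi_k(X^k)\|_I^2\le\sum_k\|\Delta^k\|_I^2+8G^2\log|\Pi|. \tag{18}
$$

Let $\hat X$ follow $\hat\pi_k$ for the whole episode, with the same initial state and noise as $X$. The two paths agree at $t_0$. Since $|I|\le1/L$, Grönwall's inequality gives

$$
\sup_{t\in I}|X_t-\hat X_t|\le e\,\sup|B|\,\sqrt{|I|}\;\|u-\hat\pi_k(X)\|_I .
$$

The Lipschitz bound on the policies then implies

$$
\|(\hat\pi_k-\pi^*)(\hat X)\|_I\le\|\Delta\|_I+(1+2e)\,\|u-\hat\pi_k(X)\|_I .
$$

Given the earlier episodes, $\hat X$ is independent of $I$. By (5), the mean square of the left side is thus $2(J(\hat\pi_k)-J^*)/H$. Square the inequality, sum over $k$, and use (17) and (18). This gives

$$
\sum_k\big(\mathbb EJ(\hat\pi_k)-J^*\big)=O(H\Gamma^2G^2\log|\Pi|).
$$

Output $\hat\pi_k$ for a uniformly random $k$. ∎

## Appendix B. Proof of Theorem 2: the lower bound

We use Assouad's method. Set $\mu=\Gamma^{-2}\le1/4$ and $\varepsilon^2=M/(4K)$, so that $\varepsilon^2\le\mu^3$.

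**The problems.** The state is $(x,z)$. Initially $x=0$ and $z$ is uniform on $\{1,\dots,M\}$. The coordinate $z$ never moves. For $s\in\{\pm1\}^M$, let $s(z)$ be a smooth, compactly supported function that equals $s_i$ in a neighborhood of each $i$. The dynamics and costs are

$$
dx_t=u_t\,dt\quad(0\le t\le1),\qquad dx_t=\varepsilon s(z)\,dt+dW_t\quad(1<t\le2),
$$

$$
f=0,\qquad g(x,z)=(1-\mu)e^{1/2}\cos x .
$$

On $(1,2]$ the control has no effect. There $\pi^*=0$ and

$$
V=(1-\mu)e^{(t-1)/2}\cos\big(x+(2-t)\varepsilon s(z)\big).
$$

On $[0,1]$, let $\pi^*$ be the solution $u$ of

$$
u=(1-\mu)\sin\big(x+(1-t)u+\varepsilon s(z)\big). \tag{19}
$$

The right side is a contraction in $u$, so the solution is unique and smooth, with bounded derivatives. Define

$$
V=\tfrac12(1-t)u^2+(1-\mu)\cos\big(x+(1-t)u+\varepsilon s(z)\big).
$$

Then $\partial_xV=-u$ and $\partial_tV=u^2/2$, so (3) holds. The two formulas for $V$ agree at $t=1$. Let $\Pi$ consist of the $2^M$ optimal policies.

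**Gradients and sensitivity.** The $x$-component of the adjoint is constant and equals $\partial_xg(x_2,z)$. Its magnitude is at most $e^{1/2}<2$, which gives Assumption 1.

In (7), the $z$-component of $\tau$ is zero, and $v=w$ on $(1,2]$. On $[0,1]$, differentiating (19) gives $\partial_x\pi^*=c/(1-(1-t)c)$ for some $|c|\le1-\mu$. Therefore

$$
|\partial_x\pi^*|\le\omega_t:=\frac{1-\mu}{1-(1-t)(1-\mu)},\qquad \dot\omega_t=-\omega_t^2 .
$$

Let $\dot{\bar\tau}=\omega\bar\tau+|w|$ with $\bar\tau_0=0$, and put $\bar v=\dot{\bar\tau}$. By comparison, $|\tau|\le\bar\tau$ and $|v|\le\bar v$. Direct differentiation gives $\frac{d}{dt}(\omega\bar\tau^2)=\bar v^2-w^2$. Hence

$$
\int_0^1(\bar v^2-w^2)\,dt=(1-\mu)\bar\tau_1^2\le(1-\mu)\int_0^1\bar v^2\,dt .
$$

It follows that $\|v\|^2\le\|w\|^2/\mu$ on every path, so the sensitivity is at most $\Gamma$.

**The cost of not knowing a sign.** Suppose that $z=i$ and that the learner reaches $x_1=y$. Its control cost is at least $y^2/2$, so its conditional expected cost is at least $F_{s_i}(y)$, where

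$$
F_\pm(y)=\tfrac12y^2+(1-\mu)\cos(y\pm\varepsilon).
$$

By symmetry, $J^*=\min F_+=\min F_-$. Using $\cos y\ge1-y^2/2$, we have for every $y$

$$
\frac{F_+(y)+F_-(y)}2=\tfrac12y^2+(1-\mu)\cos\varepsilon\cos y\ge(1-\mu)\cos\varepsilon\ge1-\mu-\tfrac12\varepsilon^2 .
$$

Using $\cos y\le1-y^2/2+y^4/24$, we also have

$$
J^*\le F_+(\varepsilon/\mu-\varepsilon)\le1-\mu-\frac{\varepsilon^2}{2\mu}+\frac{\varepsilon^2}2+\frac{\varepsilon^4}{24\mu^4}.
$$

Since $\mu\le1/4$ and $\varepsilon^2\le\mu^3$, these bounds give

$$
\big(F_+(y)-J^*\big)+\big(F_-(y)-J^*\big)\ge\frac{2\varepsilon^2}{\mu}\Big(\frac12-\frac14-\frac1{24}\Big)\ge\frac{2\varepsilon^2}{5\mu}. \tag{20}
$$

Both summands on the left are nonnegative.

**Information.** Along every trajectory $A_t=0$, and the functions $B,f,g$ do not depend on $s$. The learner's only information about $s_i$ is the path of $x$ on $(1,2]$ in episodes with $z=i$. By Girsanov's theorem, flipping $s_i$ contributes $2\varepsilon^2$ to the KL divergence in each such episode.

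The laws of the data before any episode, under two sign vectors that differ only at $i$, thus have divergence at most $2\varepsilon^2K/M=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Given $z=i$, the endpoint $y$ is a function of these data and the learner's internal randomness. Integrate (20) against the common part of the two laws, which has mass at least $1/2$. The average of the two conditional regrets is then at least $\varepsilon^2/(10\mu)$. Averaging over $i$ and over uniform $s$, and summing over episodes, gives

$$
\max_s\mathrm{Reg}_K\ge\frac{K\varepsilon^2}{10\mu}=\frac{\Gamma^2M}{40}.\qquad∎
$$

## Appendix C. Proof of Theorem 3: the efficient algorithm

Fix an episode and condition on the earlier ones. Write $|y|_*^2=y^\top S_*y$ and define

$$
\delta_t=\hat p_t-p_t,\qquad \mathcal E=\int_0^Te^{2t/T}|\delta_t|_*^2\,dt .
$$

Since $\Delta=-B^\top\delta$, equation (5) gives

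$$
J(u)-J^*\le\tfrac12\beta^2\,\mathbb E\mathcal E. \tag{21}
$$

The point $z_*=(S_*,S_*\Theta)$ lies in $\mathcal K$. At the current iterate, $\mathcal L(z)=0$ because $S\hat p=Y\psi$. Therefore

$$
r:=\zeta^\top(z-z_*)=\int_0^Te^{2t/T}(\hat p_t-a_t^\lambda)^\top S_*\delta_t\,dt. \tag{22}
$$

The next lemma is a contraction argument of the kind that Tsitsiklis and Van Roy (1997) use to evaluate a fixed policy. It applies to control because the error equation involves only the optimal loop.

**Lemma 3 (Mean and size of the residual).** We have

$$
\mathbb Er\ge\rho\,\mathbb E\mathcal E,\qquad r^2\le52\kappa^3R^2T\,\mathcal E,\qquad |\zeta|\le19\kappa^2R^2T .
$$

*Proof.* Put $\xi=a^\lambda-p$. Subtract (12) from (11) and use $\Delta=-B^\top\delta$. With $C_t=C(X_t,t)$, this gives

$$
d\xi_t=\big(\lambda\xi_t-(\lambda I+C_t^\top)\delta_t\big)\,dt-d\mathcal M_t,\qquad \xi_T=0 .
$$

Given the history up to time $t$, the variable $\xi_t$ thus has the same conditional mean as

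$$
\tilde\xi_t=\int_t^Te^{-\lambda(s-t)}(\lambda I+C_s^\top)\delta_s\,ds .
$$

By Assumption 2(b) and the choice $\lambda=\kappa L^2T$, every vector $y$ satisfies

$$
\begin{aligned}
|(\lambda I+C^\top)y|_*^2
&=\lambda^2|y|_*^2+\lambda\,y^\top(CS_*+S_*C^\top)y+|C^\top y|_*^2\\
&\le(\lambda^2+\kappa L^2)|y|_*^2\le\Big(\lambda+\frac1{2T}\Big)^2|y|_*^2 .
\end{aligned}
$$

Consequently,

$$
e^{t/T}|\tilde\xi_t|_*\le\Big(\lambda+\frac1{2T}\Big)\int_t^Te^{-(\lambda+1/T)(s-t)}\,e^{s/T}|\delta_s|_*\,ds .
$$

Young's convolution inequality and $\lambda T\ge1$ yield

$$
\Big(\int_0^Te^{2t/T}|\tilde\xi_t|_*^2\,dt\Big)^{1/2}\le\frac{\lambda+1/(2T)}{\lambda+1/T}\sqrt{\mathcal E}\le(1-\rho)\sqrt{\mathcal E}.
$$

In (22), $\hat p-a^\lambda=\delta-\xi$. Since $\delta$ is adapted, we may replace $\xi$ by $\tilde\xi$ under the expectation. Cauchy–Schwarz then gives $\mathbb Er\ge\mathbb E\mathcal E-(1-\rho)\mathbb E\mathcal E$, which is the first claim.

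For the other two claims, note that $|\hat p_t|\le\kappa R$ and $|\nabla g|\le R$. Solving (11),

$$
a_t^\lambda=e^{-\lambda(T-t)}\nabla g(X_T)+\int_t^Te^{-\lambda(s-t)}\big(\lambda\hat p_s+A_s^\top\hat p_s+\nabla f(X_s,s)\big)\,ds .
$$

Since $\lambda\ge L$, this gives $|a_t^\lambda|\le3\kappa R$ and hence $|\hat p_t-a_t^\lambda|\le4\kappa R$. Also $\int_0^Te^{2t/T}dt\le3.2T$. Cauchy–Schwarz in (22) gives

$$
r^2\le3.2T\cdot\kappa\,(4\kappa R)^2\,\mathcal E\le52\kappa^3R^2T\,\mathcal E .
$$

Finally, $|\zeta|\le3.2T\cdot4\kappa R\cdot\sqrt{R^2+\kappa^2R^2}\le19\kappa^2R^2T$. ∎

We finish with the standard analysis of the Online Newton Step. Let $z_k$ be the iterate used in episode $k$, and let $P_k$ be the matrix after that episode. Projection is nonexpansive in the $P_k$-norm, so

$$
|z_{k+1}-z_*|_{P_k}^2\le|z_k-z_*|_{P_{k-1}}^2+\alpha r_k^2-2r_k+\zeta_k^\top P_k^{-1}\zeta_k .
$$

By the matrix determinant lemma,

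$$
\alpha\,\zeta_k^\top P_k^{-1}\zeta_k=1-\frac{\det P_{k-1}}{\det P_k}\le\log\frac{\det P_k}{\det P_{k-1}} .
$$

The set $\mathcal K$ has diameter at most $D$ and lies in a space of dimension at most $n(n+d)$. Lemma 3 gives $\alpha D|\zeta_k|\le\sqrt n$. Summing over $k$, we obtain

$$
\sum_{k=1}^K(2r_k-\alpha r_k^2)\le\frac{1+n(n+d)\log(1+nK)}{\alpha}.
$$

By Lemma 3 and the choice of $\alpha$, we have $\mathbb E[2r_k-\alpha r_k^2]\ge\rho\,\mathbb E\mathcal E_k$. Together with (21), this gives

$$
\mathrm{Reg}_K\le\frac{\beta^2}{2\rho\alpha}\big(1+n(n+d)\log(1+nK)\big).
$$

Since $1/(2\rho\alpha)=416\,\kappa^5L^4T^5R^2$, the theorem follows. ∎
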